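# Identifying Cyclic Quantitative Argumentation Frameworks from Strength Values, Rankings and Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

The MLP-based semantics reads logistic neural networks as quantitative argumentation frameworks and extends them to graphs with cycles. We show that such a framework is determined by its conclusions. If two frameworks give their output arguments the same strength on a set of inputs of positive measure, then they become equal after merging redundant arguments and deleting unused ones. This was known for acyclic graphs, and we prove it for all graphs and all weights. Much weaker observations also suffice. Two reduced frameworks with one non-trivial output that rank such a set of inputs in the same way can differ only in the output and behind a one-dimensional bottleneck. Finally, consider a reduced contractive framework without a bottleneck that satisfies an explicit rank condition. For all but countably many thresholds, any piece of its decision boundary determines it among contractive frameworks of at most the same size, up to renaming, negation, output scaling and feedback from the output. The proofs rest on Ax's theorem on the transcendence of exponentials.

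## 1 Introduction

In this paper, we ask whether a quantitative bipolar argumentation framework (QBAF) can be identified from its behaviour. Potyka (2021) observed that a multilayer perceptron (MLP) with logistic activation is a layered QBAF and derived a semantics for arbitrary graphs from this observation. He suggested learning QBAFs from data in the same way as neural networks. The attraction of a learned QBAF is that its attacks and supports explain its conclusions. However, if very different graphs could always reach the same conclusions, the explanation would be an accident of training.

For acyclic graphs, the question was settled by Vlačić and Bölcskei (2021), following Sussmann (1992) and Fefferman (1994): the input-output function determines the network up to obvious redundancies. Their analysis treats a network as a finite composition of activation functions. In a cyclic QBAF, there is no such composition. The strength values are defined implicitly, and the defining equations can have several solutions. Moreover, strength values are rarely observed. Usually we only learn in which of two situations a claim is more acceptable, or whether it is accepted. We address all three kinds of observation for cyclic graphs.

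We recall QBAFs in Section 2 and describe the obvious redundancies in Section 3. In Section 4, we show that strength values determine every QBAF up to these redundancies (Theorem 1). In particular, a framework that satisfies a standard contraction condition has a unique minimal form, and the cycles of this form cannot be simulated exactly by any MLP. We then show that the ranking of inputs determines a reduced framework, except for its output and a part that receives only one number from the rest (Theorem 2). For reduced contractive frameworks without such a part, under a rank condition and for all but countably many thresholds, we find all smallest contractive frameworks with the same decision boundary (Theorem 3). None of the theorems assumes generic weights. Section 5 discusses related work and limitations.

## 2 QBAF Basics

We consider edge-weighted QBAFs in which the base scores of some arguments describe the case at hand and the strength of some other arguments is observed. We write $\varphi(z)=1/(1+e^{-z})$ for the logistic function and $\operatorname{logit}$ for its inverse.

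**Definition 1 (QBAF).** A QBAF $Q$ consists of disjoint finite sets of *inputs* $I=\{1,\dots,d\}$, *inner arguments* $V$ and *topics* $O$, of base scores $\beta(a)\in(0,1)$ for $a\in V\cup O$, and of weights $w(b,a)\in\mathbb R$ for $b\in I\cup V$ and $a\in V\cup O$. If $w(b,a)\ne0$, there is an edge from the *parent* $b$ to the *child* $a$. It is an attack if the weight is negative and a support otherwise. The *score form* of $a$ is the affine form
$$Z_a=\operatorname{logit}\beta(a)+\sum_{b\in I\cup V}w(b,a)\,X_b$$
in formal variables $X_b$.

Cycles and self-loops in $V$ are allowed. Topics have no children, but an inner argument can be observed by adding a topic with the same score form. An *MLP* is a QBAF that is arranged in layers, from the inputs to the topics, with edges only from each layer to the next. Frameworks that we compare always have the same inputs and topics.

Let $x$ be the vector of base scores of the inputs. A *fixed point at $x$* is a vector $s$ with $s_i=x_i$ for $i\in I$ and
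$$s_a=\varphi(Z_a(s))\qquad\text{for all } a\in V\cup O .$$
We call $s_a$ the *strength* and $Z_a(s)$ the *score* of $a$. Whenever the discrete or the continuous MLP-based semantics is fully defined, it yields a fixed point (Potyka 2021, Proposition 1 and Theorem 2). It is convenient to allow all $x\in\mathbb R^d$. Our hypotheses concern arbitrarily small sets of inputs, so they cover observations within $[0,1]^d$. A set is *non-null* if it is not contained in a set of Lebesgue measure zero.

**Definition 2 (Contractive QBAF).** $Q$ is *contractive* if there are numbers $v_a>0$ with $\sum_{b\in V}|w(b,a)|\,v_b<4v_a$ for all $a\in V$.

This covers both of Potyka's convergence conditions. For an acyclic graph, let $v$ grow quickly along a topological order. If all indegrees are at most $P$, all absolute weights are at most $W$, and $W\cdot P<4$, take $v=1$. Since $\varphi'\le1/4$, the update of a contractive QBAF is a contraction in a weighted maximum norm. Hence there is a unique fixed point $\sigma(x)$, and it is analytic in $x$ by the implicit function theorem.

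## 3 Quotient Basics

Some changes of a QBAF are clearly invisible. We can replace an inner argument by its negation, whose strength is $1-s_a$. We can fuse arguments that play the same role, and we can drop arguments that are constant or unused.

**Definition 3 (Quotient).** A *merge* from $Q$ to $\bar Q$ is a substitution $\pi$ that replaces every $X_a$ with $a\in V$ by a variable $X_b$ with $b\in\bar V$, by $1-X_b$, or by a constant $c\in(0,1)$, such that

- $\pi(Z_a)$ equals $\bar Z_b$, $-\bar Z_b$ or $\operatorname{logit}c$, respectively,
- $\pi(Z_o)=\bar Z_o$ for all topics $o$, and every $b\in\bar V$ is used.

A merge with $|V|=|\bar V|$ is an *isomorphism*. *Pruning* deletes all inner arguments without a path to a topic. A *quotient* of $Q$ is obtained by finitely many merges and prunings. $Q$ is *reduced* if no quotient has fewer inner arguments.

An isomorphism just renames and negates inner arguments, and all quotients of a reduced QBAF are isomorphic to it.

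For an example, let $a$ and $b$ attack each other, with $Z_a=X_1-X_b$, $Z_b=1-X_1-X_a$ and $Z_o=X_a$. The substitution $X_a\mapsto X_c$, $X_b\mapsto1-X_c$ merges them into one self-supporting argument $c$ with $Z_c=X_1+X_c-1$.

Two strength functions $s,s'$ are *twins* if $s=s'$ or $s=1-s'$.

**Proposition 1.**

1. Passing to a quotient does not increase the number of inner arguments, the number of edges or the maximum indegree, and it preserves acyclicity.
2. A quotient of a contractive QBAF is contractive and has the same topic strengths.
3. A contractive QBAF is reduced if and only if all inner arguments have a path to a topic, none has constant strength, and no two are twins.
4. An acyclic QBAF is reduced if and only if every inner argument has a parent and a child, and no two inner score forms are equal up to sign.

*Proof.* See appendix. ∎

## 4 Identifiability under MLP-based Semantics

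We now look at three kinds of observation, in order of decreasing information.

### 4.1 Guarantees from Strength Values

The first theorem says that there are no redundancies beyond those of Section 3.

**Theorem 1.** Let $Q$ and $Q'$ be arbitrary QBAFs. Suppose that, at every $x$ in a non-null set, they have fixed points that agree on all topics. Then $Q$ and $Q'$ have a common quotient. In particular, if both are reduced, they are isomorphic.

*Proof.* See appendix. ∎

The theorem needs neither convergence nor uniqueness of fixed points. It therefore applies to the discrete and the continuous semantics wherever they are fully defined, and to every other rule for selecting a fixed point. For contractive frameworks, the converse holds by Proposition 1, and we obtain a normal form.

**Corollary 1.** A contractive QBAF $Q$ has a reduced quotient $Q_{\min}$, which is unique up to isomorphism. Suppose that fixed points of any QBAF $Q'$ reproduce the topic strengths of $Q$ on a non-null set. Then $Q_{\min}$ is a quotient of $Q'$. Hence $Q_{\min}$ simultaneously minimizes the number of inner arguments, the number of edges and the maximum indegree. If $Q_{\min}$ has a cycle, so has $Q'$.

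*Proof.* See appendix. ∎

For instance, no MLP of any size agrees with the example from Section 3 on an interval. The corollary also shows that a reduced contractive framework has no sparser exact representation, even if we allow new arguments and new cycles.

We can now say which parts of the argumentative reading of a reduced QBAF are meaningful. Negating an inner argument exchanges attack and support on its edges, except for self-loops. So the polarity of a single edge is in general a convention. In contrast, the graph, the absolute weights, the sign of every cycle and the sign of every path from an input to a topic are determined by the behaviour. Once we fix, for each inner argument, whether it stands for a claim or for its negation, all polarities and base scores are determined as well.

The proof idea is as follows. Choose a basis $\zeta$ of the scores over the rationals, modulo constants. All strengths are rational functions of the exponentials $e^{\zeta_j}$. The fixed-point equations then make the $\zeta_j$ themselves rational functions of $x$ and $e^\zeta$. By a theorem of Ax (1971), this leaves no room for an algebraic relation between $x$ and $e^\zeta$. We can thus treat $\zeta$ as a vector of free variables, and every QBAF behaves like a network with one hidden layer. No ordering of the arguments is needed.

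### 4.2 Guarantees from Rankings

From now on, there is a single topic $o$. Suppose that we only observe how its strength orders the inputs. This creates a new ambiguity, because we can pass the score of $o$ through an increasing function that is computed by additional arguments.

**Definition 4 (Bottleneck).** Let $B\subseteq V$, and let $h$ be a linear form in the variables $X_b$ with $b\in(I\cup V)\setminus B$. We say that $B$ is *fed by* $h$ if every $Z_a$ with $a\in B\cup\{o\}$ is an affine function of $h$ and the $X_b$ with $b\in B$. A *bottleneck* is a non-empty set that is fed by some $h$.

Equivalently, the weights of the edges that enter $B\cup\{o\}$ from outside form a matrix of rank at most one. Edges from $B$ back to the rest of the graph are allowed.

**Proposition 2.** A reduced MLP has no bottleneck if and only if each weight matrix that leads into a hidden layer has rank at least two.

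*Proof.* See appendix. ∎

**Theorem 2.** Let $Q$ and $Q'$ be reduced QBAFs in which $o$ has a parent. Suppose that there are fixed points $s(x)$ and $s'(x)$, for $x$ in a non-null set $E$, such that
$$s_o(x)\le s_o(y)\iff s'_o(x)\le s'_o(y)\qquad\text{for all }x,y\in E.$$
After replacing $Q'$ by an isomorphic copy, there are sets $B\subseteq V$ and $B'\subseteq V'$ such that

1. $V\setminus B=V'\setminus B'$, and $Z_a=Z'_a$ for all $a\in V\cap V'$,
2. $B$ in $Q$ and $B'$ in $Q'$ are fed by the same linear form $h$.

Conversely, if $Q$ and $Q'$ are also contractive, then items 1 and 2 imply that they order the inputs in the same or in the opposite way near almost every point.

*Proof.* See appendix. ∎

If $Q$ has no bottleneck, then $B$ is empty. In this case, $Q'$ contains all inner arguments of $Q$ with the same base scores and incoming edges, and its remaining arguments only post-process $Z_o$. If $Q'$ has no bottleneck either, the only difference is that $Z'_o=\kappa Z_o+c$ with $\kappa>0$. So for reduced frameworks without bottlenecks, the ranking contains everything except two numbers.

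### 4.3 Guarantees from Decisions

Finally, suppose that the topic is accepted when $\sigma_o(x)\ge t$, and that we only observe the *decision boundary* $\{x:\sigma_o(x)=t\}$. Cycles create a further ambiguity here. The form
$$D=Z_o-\operatorname{logit}t$$
vanishes on the boundary, so we can feed it back into any inner argument without moving the boundary.

Let $w_a$ denote the vector of incoming weights of $a$. We say that $Q$ satisfies the *rank condition* if $o$ has inner parents $a_1,a_2,a_3$ such that no non-trivial rational combination of $w_{a_1},w_{a_2},w_{a_3}$ lies in $\mathbb Rw_o$. In a reduced acyclic QBAF, the last inner argument in a topological order has no child but $o$. There, the condition just says that the three vectors are linearly independent over $\mathbb Q$.

**Theorem 3.** Let $Q$ be a reduced contractive QBAF that has no bottleneck and satisfies the rank condition. Then the following holds for all but countably many $t\in(0,1)$. Let $Q'$ be any contractive QBAF whose topic strength is not constant and equals $t$ on a non-empty, relatively open part of the decision boundary of $Q$.

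1. We have $|V'|\ge|V|$.
2. If $|V'|=|V|$, then, up to isomorphism, $V'=V$ and
$$Z'_a=Z_a+\kappa_aD\quad(a\in V),\qquad Z'_o=\operatorname{logit}t+\kappa D$$
for real numbers $\kappa_a$ and $\kappa\neq0$. Conversely, every contractive QBAF of this form has the same decision boundary as $Q$.
3. If, in item 2, $Q$ is an MLP and $Q'$ is acyclic, then all $\kappa_a$ are zero.

*Proof.* See appendix. ∎

The exceptional thresholds depend only on $Q$, so $Q'$ may be chosen with knowledge of $t$. The assumptions on $Q$ are explicit and can be met by sparse graphs with integer weights. The following examples show why restrictions are needed.

*Bottlenecks.* In an MLP, everything behind a layer of rank one can be cut off without changing a small piece of the boundary.

*Thresholds.* Let $Z_{a_j}=X_1+X_j$ and $Z_{b_j}=X_j$ for $j=2,3$, and let $Z_o=X_{a_2}-X_{b_2}+X_{a_3}-X_{b_3}$. This MLP satisfies all assumptions. Its boundary for $t=1/2$ is $x_1=0$, which needs no inner argument at all.

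*Rank.* Two parents are not enough. Let $Z_a=X_1$, $Z_b=X_2$ and $Z_o=X_a-X_b$. For every $\tau=\operatorname{logit}t\in(0,1)$, the boundary can be written as
$$\frac1{1+\varphi(x_1)}=\frac1{1+\tau+\varphi(x_2)}.$$
For $c>0$, the function $1/(c+\varphi(z))$ is an affine function of $\varphi(z+\ln(1+1/c))$. Hence an MLP with two hidden arguments and different base scores has the same boundary.

## 5 Conclusions and Related Work

We showed that strength values determine a QBAF under MLP-based semantics up to merging and pruning, whether or not it has cycles. For reduced frameworks without bottlenecks, rankings determine all inner arguments. Under the further assumptions of Theorem 3, decisions determine them up to feedback. These results are about exact observations on infinite sets. They provide neither a learning algorithm nor error bounds for noisy data, and we do not know whether the exceptional thresholds in Theorem 3 can always be confined to a finite set.

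The closest earlier work concerns tanh networks, which are equivalent to logistic ones. Sussmann (1992) proved identifiability for one hidden layer, and Fefferman (1994) for deep layered networks under genericity assumptions. Vlačić and Bölcskei (2021) removed these assumptions and allowed arbitrary acyclic graphs, so the acyclic case of Theorem 1 is theirs. Grohs and Trödler (2026) study identifiability of tanh networks from finitely many exact values. Albertini and Sontag (1993) identify recurrent networks from their responses to time-varying inputs, whereas we observe only fixed points. Theorem 1 can thus also be read as an identifiability theorem for equilibrium networks (Bai, Kolter, and Koltun 2019) whose layer is an affine map followed by a logistic or tanh activation. Our contraction condition is a standard well-posedness condition for such networks (El Ghaoui et al. 2021). For ReLU networks, which call for different methods, see Grillo and Montúfar (2026) on identifiability and Carlini et al. (2025) on extraction from labels.

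Merges are a signed variant of bisimulations of neural networks (Prabhakar 2022). Ayoobi, Potyka, and Toni (2023) explain MLPs by clustering neurons into arguments, and they distinguish faithfulness to the outputs from faithfulness to the internal structure. Corollary 1 shows that, for reduced contractive frameworks, exact faithfulness of the first kind implies the second.

Our main tools are the theorem of Ax (1971) and the Bertini–Krull theorem in the form given by Bodin (2008). For explicit towers of exponentials, independence statements like Lemma 3 are classical in differential algebra (Risch 1979). Lemma 1 is the known independence of logistic units, with a pole argument in the style of Albertini, Sontag, and Maillot (1993).

## Appendix

We use two standard facts. An analytic function on a connected manifold that vanishes on a non-null set is zero. A real-analytic set is a countable union of connected analytic manifolds.

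### Sigmoid Sums

A *sigmoid sum* is a meromorphic function on $\mathbb C^d\times\mathbb C^r$ of the form
$$g(x,\zeta)=c_0+u\cdot x+\sum_jc_j\,\varphi(m_j\cdot\zeta+b_j),$$
with real $c_0,u,c_j,b_j$ and non-zero integer vectors $m_j$. It is in *normal form* if all $c_j$ are non-zero and the forms $m_j\cdot\zeta+b_j$ are pairwise distinct up to sign. Since $\varphi(-z)=1-\varphi(z)$, every sigmoid sum has a normal form.

A sigmoid sum is a rational function of $x$ and $T=(e^{\zeta_1},\dots,e^{\zeta_r})$. Its *numerator* and *denominator* refer to this function in lowest terms. The denominator does not vanish for real $\zeta$.

The poles of $\varphi$ are simple and lie at the odd multiples of $i\pi$. So the polar set of $g$ is a locally finite union of hyperplanes, which we call its *poles*. Near a point $y$, we have
$$g=g^y+\text{holomorphic},\qquad g^y=\sum_{P\ni y}\rho_P/\lambda_P .$$
Here $P$ runs over the poles through $y$, $\lambda_P$ is a fixed affine equation of $P$ with real linear part, and the *residue* $\rho_P\ne0$ is a real constant that does not depend on $y$. The function $g^y$ is homogeneous of degree $-1$ around $y$. If it is non-zero, it is the *initial form* of $g$ at $y$. For a quotient of holomorphic germs, this means the quotient of their Taylor parts of lowest degree. Initial forms are multiplicative.

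**Lemma 1.** In a normal form, every $m_j$ is normal to a pole. In particular, a sigmoid sum without poles equals $c_0+u\cdot x$.

*Proof.* Among the terms whose vector is parallel to $m_j$, take one with a longest vector, say $\varphi(\ell)$. Suppose that the hyperplane $\ell=i\pi$ is a pole of another term $\varphi(\ell')$. Then $\ell'-ni\pi=q(\ell-i\pi)$ for an odd $n$ and a real $q$ with $|q|\le1$. Comparing imaginary parts at a real point gives $q=n$. So $\ell'=\pm\ell$, which is excluded. ∎

**Lemma 2.** Let $g_1,g_2$ be sigmoid sums in normal form that are linearly independent modulo constants and satisfy $dg_1\wedge dg_2=0$. Then neither involves $x$, and all their vectors $m_j$ are parallel.

*Proof.* Suppose that, among the poles of the two sums, two are not parallel. At a common point $y$ of any two such poles, the part of lowest degree of $dg_1\wedge dg_2$ gives $dg_1^y\wedge dg_2^y=0$. Contracting with the Euler vector field at $y$ gives $g_1^y\,dg_2^y=g_2^y\,dg_1^y$. So $g_1^y$ and $g_2^y$ are linearly dependent.

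The ratio of the residues of $g_1$ and $g_2$ is therefore the same at any two non-parallel poles, and hence at all poles. Thus a non-trivial combination of $g_1$ and $g_2$ has no poles. It equals $c_0+u\cdot x$ with $u\ne0$. Then $d(u\cdot x)\wedge dg_i=0$, so neither sum depends on $\zeta$. This is a contradiction.

By Lemma 1, all $m_j$ are therefore parallel to one vector $m$, and $g_i=u_i\cdot x+\gamma_i(m\cdot\zeta)$. If $u_1\ne0$, then $dg_1\wedge dg_2=0$ gives $u_2=\kappa u_1$ and $\gamma_2'=\kappa\gamma_1'$ for a constant $\kappa$, contrary to independence. The case $u_2\neq0$ is symmetric. ∎

### Closed Families

Let $M\subseteq\mathbb R^d$ be a connected analytic submanifold of positive dimension. Let $S$ be a finite set of analytic functions $M\to(0,1)$, and let $L$ be the real span of $1$, $x_1,\dots,x_d$ and $S$. We call $S$ *closed* if $L$ contains every *score* $z_s=\operatorname{logit}s$ with $s\in S$. We call $S$ *separated* if it contains no constant and no two twins.

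A *frame* of a closed family is a basis $\zeta_1,\dots,\zeta_r\in L$ of the rational span of the scores modulo constants, such that every score has the form
$$z_s=m_s\cdot\zeta+b_s\qquad\text{with }m_s\in\mathbb Z^r,\ b_s\in\mathbb R.$$
Any basis becomes a frame after division by a suitable integer. Substituting $s=\varphi(m_s\cdot\zeta+b_s)$ turns a linear combination $g$ of $1,x,S$ into a sigmoid sum $\hat g$ with $g(x)=\hat g(x,\zeta(x))$. If $S$ is separated, $\hat g$ is in normal form and has the same coefficients as $g$.

**Ax's Theorem** (Ax 1971, Theorem 3). Let $y_1,\dots,y_n$ be analytic functions on a connected manifold such that no non-trivial rational combination of them is constant. Then the transcendence degree of $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ over $\mathbb C$ is at least $n$ plus the generic rank of the Jacobian of $y$.

**Lemma 3.** Let $S$ be closed with frame $\zeta$. Let $\mathfrak p\subset\mathbb C[X,T]$ be the prime ideal of polynomials that vanish at $(x,e^{\zeta(x)})$ for all $x\in M$.

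1. If $M$ is open, then $\mathfrak p=0$. If $S$ is also separated, then $1,x_1,\dots,x_d$ and the elements of $S$ are linearly independent.
2. If $M$ is a hypersurface, then $\mathfrak p$ is zero or generated by an irreducible polynomial.

*Proof.* Let $n=\dim M$, and assume that $x_1,\dots,x_n$ are local coordinates somewhere on $M$. For all but countably many real $\lambda$, the functions $\zeta_1,\dots,\zeta_r,\lambda x_1,\dots,\lambda x_n$ are rationally independent modulo constants. By Ax's Theorem, they and their exponentials generate a field of transcendence degree at least $r+2n$.

Omitting the $n$ functions $e^{\lambda x_i}$ shows that $\mathbb C(x,\zeta,e^\zeta)$ has transcendence degree at least $r+n$. But $\zeta_j\in L\subset\mathbb C(x,e^\zeta)$. So $\mathbb C(x,e^\zeta)$ has transcendence degree at least $r+n$, and $\mathfrak p$ has height at most $d-n$. This proves both claims about $\mathfrak p$.

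If $M$ is open and a linear combination $g$ vanishes on $M$, then the numerator of $\hat g$ lies in $\mathfrak p=0$. If $S$ is separated, Lemma 1 shows that all coefficients of $g$ are zero. ∎

A *branch* of a QBAF on $M$ is an analytic map that assigns a fixed point to every $x\in M$.

**Lemma 4.** Apart from a null set of inputs, all fixed points of a QBAF lie on countably many branches that are defined on open balls.

*Proof.* The fixed points for all $x$ together form a real-analytic set. Write it as a countable union of manifolds, and discard the critical values of their projections to $x$. These form a null set by Sard's theorem. At the remaining points, the projection is a submersion.

If it is not a local diffeomorphism, there is a non-constant analytic arc of fixed points with constant $x$. Choose $\zeta_1,\dots,\zeta_r$ for the inner scores along this arc as in the definition of a frame. Then $r\ge1$ and $\zeta_j\in\mathbb C(e^\zeta)$. So $\mathbb C(\zeta,e^\zeta)$ has transcendence degree at most $r$, contrary to Ax's Theorem. ∎

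Suppose that we are given branches of one or two QBAFs on $M$. Discard the constant inner strengths, and keep one *representative* from every class of twins. The result is a separated closed family, the *family of the branches*. Its span $L$ contains the scores of all inner arguments and topics.

**Lemma 5.** Let $S_Q$ be the set of representatives that are used by the inner arguments of $Q$. Suppose that $1,x,S_Q$ are linearly independent on $M$. Replace every inner argument by its constant value, by its representative $s$, or by $1-s$, as appropriate. This is a merge from $Q$ to a QBAF with inner arguments $S_Q$. The score forms of this QBAF are the unique affine forms in $x$ and $S_Q$ that represent the scores on $M$.

*Proof.* Let $\pi$ be the substitution. On $M$, the form $\pi(Z_a)$ evaluates to the score of $a$. For inner $a$, this score is $\operatorname{logit}c$, $z_s$ or $-z_s$, respectively. By independence, two affine forms in $x$ and $S_Q$ that agree on $M$ are equal. This gives the identities in Definition 3. ∎

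### Quotients and Strength Values

*Proof of Proposition 1.* Items 1 and 2 are clear for pruning, so consider a merge. If $a$ is mapped to $b$ or its negation, then every parent of $b$ in $\bar Q$ is the image of a parent of $a$. The same holds for topics. This gives the three inequalities. It also shows that paths lift backwards, so that a cycle in $\bar Q$ yields one in $Q$.

For item 2, let $\bar v_b$ be the minimum of $v_a$ over all $a$ that are mapped to $b$ or its negation. If $a$ attains this minimum, then
$$\sum_{b'\in\bar V}|\bar w(b',b)|\,\bar v_{b'}\le\sum_{a'\in V}|w(a',a)|\,v_{a'}<4\bar v_b .$$
So $\bar Q$ is contractive. The substitution turns the fixed point of $\bar Q$ into a fixed point of $Q$ with the same topic strengths.

For item 3, suppose that $Q$ is reduced. Then pruning deletes nothing, and the merge given by Lemmas 3 and 5 for the branch $\sigma$ is an isomorphism. So there are no constants and no twins. Conversely, by the lifting of fixed points, a merge that is not an isomorphism exhibits a constant or a pair of twins. As the stated conditions are invariant under isomorphisms, they imply that $Q$ is reduced.

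The conditions in item 4 are necessary by item 3. If they hold, every inner argument has a path to a topic. Suppose that the first $j$ inner strengths in a topological order are separated. They form a closed family, so they are linearly independent together with $1$ and $x$ by Lemma 3. The next score is then not constant and differs from all earlier scores and their negatives. By induction and item 3, $Q$ is reduced. ∎

*Proof of Theorem 1.* By Lemma 4, there are branches of $Q$ and $Q'$ on a common connected open set whose topic strengths agree on a non-null set, and hence everywhere. Let $S$ be the family of these branches. By Lemma 3, the functions $1,x,S$ are linearly independent.

Lemma 5 gives merges from $Q$ and $Q'$ to QBAFs with inner arguments $S_Q,S_{Q'}\subseteq S$. By independence, every topic and every element of $S_Q\cap S_{Q'}$ has the same score form in both. Following the edges backwards from the topics, we therefore reach the same arguments with the same score forms. Pruning yields a common quotient. ∎

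*Proof of Corollary 1.* Let $Q_{\min}$ be a quotient of $Q$ with the fewest inner arguments. It is reduced and has the same topic strengths as $Q$. By Theorem 1, it has a common quotient with $Q'$, and this quotient is isomorphic to $Q_{\min}$. Applying this to another reduced quotient of $Q$ gives uniqueness. The remaining claims follow from Proposition 1. ∎

### Rankings

*Proof of Proposition 2.* If the matrix into hidden layer $j$ has rank at most one, the hidden layers from $j$ onwards form a bottleneck.

Conversely, assume that all these ranks are at least two. Let $B\ne\emptyset$, and let $j$ be the first layer that meets $B$. If $B$ contains all hidden layers from $j$ onwards, the matrix entering $B\cup\{o\}$ has rank at least two by assumption. Otherwise, the path from some omitted argument to $o$ enters $B\cup\{o\}$ by an edge that starts in layer $j$ or later. Another entering edge leads from layer $j-1$ to layer $j$. These two edges give an invertible diagonal $2\times2$ submatrix. ∎

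Let $S$ be a separated closed family on a connected open set, and let $f\in L$ be non-constant. Define
$$L_f=\{g\in L: dg\wedge df=0\},\qquad B_f=S\cap L_f .$$
Note that $s\in L_f$ if and only if $z_s\in L_f$. We can choose an *adapted frame* $\zeta=(\xi,\eta)$, in which the entries of $\eta$ lie in $L_f$ and no non-zero integer combination of the entries of $\xi$ does. We then write
$$z_s=m_s\cdot\xi+n_s\cdot\eta+b_s,$$
and $s\in B_f$ holds if and only if $m_s=0$.

**Lemma 6.** $L_f$ has dimension at most one modulo the span of $1$ and $B_f$.

*Proof.* For $d=1$, we have $B_f=S$ and the claim is trivial. Let $d\ge2$. Suppose that $g_1,g_2\in L_f$ are linearly independent combinations of $x$ and $S\setminus B_f$.

For almost every point $y$, we have $df\ne0$ and $d(m\cdot\xi)\wedge df\ne0$ at $y$ for all integer vectors $m\ne0$. Let $H$ be a small connected piece of the level set of $f$ through such a point. Then $g_1$, $g_2$ and $\eta$ are constant on $H$, and $\xi$ is a frame of $S$ on $H$.

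By Lemma 3, the numerators of the two functions $\hat g_i(x,\xi,\eta(y))-g_i(y)$ are both zero, or both multiples of one polynomial that vanishes on $H$. So the gradients of $\hat g_1$ and $\hat g_2$ with respect to $(x,\xi)$ are linearly dependent at $(y,\xi(y),\eta(y))$. The $2\times2$ minors that express this dependence are rational in $x,e^\xi,e^\eta$. They vanish for almost all $y$, hence for all $y$, and hence identically by Lemma 3.

Now fix a real value of $\eta$ for which the forms $m_s\cdot\xi+n_s\cdot\eta+b_s$ with $s\notin B_f$ remain distinct up to sign. By Lemma 2, $g_1$ involves no input, and all vectors $m_s$ that occur in it are integer multiples of one integer vector $m\ne0$. Thus $g_1=\Gamma(m\cdot\xi,\eta)$, where the derivative $\partial_1\Gamma$ in the first argument is a non-zero rational function of the exponentials. It follows that
$$0=dg_1\wedge df=\partial_1\Gamma(m\cdot\xi,\eta)\;d(m\cdot\xi)\wedge df .$$
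The first factor is not identically zero by Lemma 3, and the second is not by the choice of the frame. This is a contradiction. ∎

*Proof of Theorem 2.* By Lemma 4, we can shrink $E$ to a non-null set on which the given fixed points lie on branches over a common connected open set. Let $S$ be their family, with representatives taken from $Q$ whenever possible. As both frameworks are reduced, the merges from Lemma 5 are isomorphisms. So we may assume that $V,V'\subseteq S$. Since $1,x,S$ are independent, we have $Z_a=Z'_a$ for $a\in V\cap V'$. In particular, $V\cap V'$ contains all inner parents of its elements. The topic scores $f$ and $f'$ are not constant, because $o$ has a parent.

The image of $E$ under $(f,f')$ is totally ordered in the product order of $\mathbb R^2$. Its closure meets every line of slope $-1$ at most once, so it is a null set. If $df\wedge df'$ were not identically zero, $(f,f')$ would be a submersion almost everywhere, and $E$ would be null. Hence $f'\in L_f$.

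By Lemma 6, $L_f$ is spanned by $1$, $B_f$ and one combination $h$ of $x$ and $S\setminus B_f$. Let $B=B_f\cap V$ and $B'=B_f\cap V'$. The scores of $B\cup\{o\}$ in $Q$ lie in $L_f$. So their score forms are affine functions of $h$ and $B$.

At least one of these forms contains a non-zero multiple of $h$. Otherwise, $B$ would be non-empty, as $o$ has a parent, and it would have no parents outside itself. By Brouwer's theorem, its equations would have a solution that does not depend on $x$. Substituting this solution would be a merge that removes $B$, although $Q$ is reduced.

Therefore $h$ involves only $I\cup V$, and $B$ is fed by $h$. The same holds for $Q'$. This proves item 2 and shows that $h$ involves only inputs and elements of $V\cap V'$.

Let $a\in V\setminus B$, and follow a path from $a$ to $o$. The last argument before the path first enters $B\cup\{o\}$ occurs in $h$, so it lies in $V\cap V'$. Going backwards along the path, we find $a\in V\cap V'$. As $a\notin B_f$, we get $a\in V'\setminus B'$. By symmetry, item 1 follows.

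For the converse, uniqueness of fixed points shows that the strengths of $V\cap V'$ agree in both frameworks. So $h$ is the same function of $x$ in both. The equations for $B$ and for $B'$ are contractive systems with the single input $h$. Hence both topic strengths are analytic functions of $h$. They are not constant by Lemma 3. So both are strictly monotone in $h$ near almost every $x$. ∎

### Decisions

The next lemma says that a sigmoid sum is determined by one sufficiently general level set.

**Lemma 7.** Let $F$ be a sigmoid sum in normal form whose vectors $m_j$ span a space of dimension at least three. Let $k\subset\mathbb C$ be the algebraic closure of the field generated by its numbers $c_0$, $c_j$ and $e^{b_j}$, and let $\tau\in\mathbb R\setminus k$. Then the numerator $p$ of $F-\tau$ is irreducible. Every sigmoid sum $g$ whose numerator is divisible by $p$ is a constant multiple of $F-\tau$.

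*Proof.* First let $F=u\cdot x+F_0(\zeta)$ with $u\ne0$. Then $p$ has degree one in $u\cdot x$, with coprime coefficients, so it is irreducible. For every real $\zeta$, the function $g$ vanishes on the hyperplane $u\cdot x=\tau-F_0(\zeta)$. So its linear part is $\kappa u\cdot x$ for some $\kappa$. The difference $g-\kappa(F-\tau)$ does not depend on $x$, and therefore vanishes.

Now let $u=0$, and regard $F$ as a function on $\mathbb C^r$. Let $Y$ be the set of points off the poles of $F$ at which $F=\tau$. By Lemma 1, the normals of the poles span a space of dimension at least three.

We will use the following local description. At a point where $n\ge2$ poles meet, a meromorphic function with simple poles along hyperplanes and constant residues has the form
$$N/(\lambda_1\cdots\lambda_n),\tag{1}$$
where $N$ is holomorphic of order $n-1$ and no $\lambda_i$ divides the initial form of $N$. Such a function has zeros off its poles. In particular, $Y\ne\emptyset$.

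We also note that $\tau$ has an infinite orbit under the automorphisms of $\mathbb C$ that fix $k$. So $\tau$ lies in no finite set that is invariant under these automorphisms. For example, $\tau$ is not a critical value of $F$, and $Y$ is smooth.

*Step 1: $p$ is irreducible.* We use the Bertini–Krull theorem (Bodin 2008, Theorem 2.2). It states that a non-constant rational function $p_0/q$ of several variables, in lowest terms, has only finitely many reducible fibres $p_0-\tau q$, unless it equals $R(u_1/u_2)$ for a univariate rational function $R$ of degree $\delta\ge2$ and polynomials $u_1,u_2$. The set of reducible fibres of $F$ is invariant, so it suffices to exclude this exception.

Suppose that $F=A_1(u_1,u_2)/A_2(u_1,u_2)$, with coprime polynomials $u_1,u_2$ and coprime binary forms $A_1,A_2$ of degree $\delta\ge 2$. Consider a point where two poles of $F$ meet. The germs $A_1(u_1,u_2)$ and $A_2(u_1,u_2)$ are coprime there. So they equal $N$ and $\lambda_1\cdots\lambda_n$ from (1), up to a common unit. Both vanish at the point, and hence so do $u_1$ and $u_2$.

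Each of the two germs is a product of $\delta$ members of the pencil spanned by $u_1$ and $u_2$. Since their orders differ, some member has more than the minimal order. This member is unique up to a scalar, and all other members have the same non-constant initial form up to a scalar. The second germ is squarefree, so it has a factor of minimal order. So has the first germ, because its order is smaller. Thus their initial forms have a common factor, which contradicts (1).

*Step 2: Preparations.* Assume that $g\ne0$. As $p$ is irreducible and does not divide the denominator of $g$, no open part of $Y$ lies in a pole of $g$. Off its poles, $g$ vanishes on $\mathbb C^d\times Y$, so it does not involve $x$. Call a pole of $g$ *extra* if it is not a pole of $F$. The quotient $U=g/(F-\tau)$ is holomorphic, except for at most simple poles along the extra poles.

A *flat* is a non-empty affine subspace given by equations $m\cdot\zeta=\gamma$ with integer vectors $m$. It is *special* if it contains a point with $e^\zeta\in k^r$. Equivalently, $e^\gamma\in k$ for all its equations. The poles of $F$ are special. So are non-empty intersections of special flats, and flats that contain a special flat.

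Consider a special flat that does not lie in a pole of $F$. On it, $F$ is a rational function over $k$ of exponential coordinates. If this function is constant, its value lies in $k$. Otherwise, it omits only a finite invariant set of values off the poles of $F$, so the flat meets $Y$.

*Step 3: No extra pole meets $Y$.* Suppose that an extra pole $P$ does. Every component of $P\cap Y$ lies in a second pole of $g$, since otherwise $g$ would be unbounded on $Y$. So it is an open part of a flat of codimension two on which $F=\tau$. Let $\Lambda$ be such a flat. It is not special, so one of the poles of $g$ that contain it is not special. This pole is extra, and we may assume that it is $P$.

We first show that $dF$ is constant along $\Lambda$. Let $y\in\Lambda\cap Y$ lie only on those poles of $g$ that contain $\Lambda$. Then $g^y$ does not depend on $y$. Take a vector $v$ that is tangent to $Y$ at $y$ but not to $\Lambda$, and an arc in $Y$ with initial velocity $v$ that lies in no pole of $g$. Along this arc, $g=0$.

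If a pole through $\Lambda$ were parallel to $v$, it would be the only such pole. Its term in $g^y$ would then have a pole of order at least two along the arc, while all other terms have simple poles. This is impossible. So no pole through $\Lambda$ is parallel to $v$, and comparing the simple poles gives $g^y(y+v)=0$.

Modulo the directions of $\Lambda$, the function $g^y$ has only finitely many zero directions. Hence the tangent hyperplane of $Y$ is constant along $\Lambda$, and it differs from $P$. So $dF=\mu(y)\,\nu$ along $\Lambda$, for a scalar function $\mu$ and a fixed covector $\nu$.

After a unimodular change of coordinates, $\Lambda$ is given by fixing $\zeta_1$ and $\zeta_2$. Let $t_1,t_2$ be their exponentials. As a function of $T$, the sum $F$ satisfies $F(t_1,t_2,T_3,\dots,T_r)=\tau$ identically. Since $\tau$ is transcendental over $k$, there is a derivation $\partial$ of $\mathbb C$ over $k$ with $\partial\tau=1$. Applying it to the coefficients of this identity gives
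$$\frac{\partial t_1}{t_1}\,F_{\zeta_1}+\frac{\partial t_2}{t_2}\,F_{\zeta_2}=1\qquad\text{along }\Lambda,$$
where subscripts denote partial derivatives. So $\mu$ is a non-zero constant.

Let $G=F|_P-\tau$, and let $v'$ be a vector that is parallel to $P$ but not to $\Lambda$. We have shown that the derivative of $G$ in direction $v'$ is a non-zero constant along $\Lambda$.

As $P$ is not special, it contains no non-empty intersection of two poles of $F$. So nothing cancels when we restrict to $P$: every pole of $F$ that meets $P$ cuts out a pole of $G$. The zero divisor of $G$ therefore consists of the closures of the components of $P\cap Y$, which are hyperplanes of $P$.

Since the normals of the poles of $F$ span at least three dimensions, one of these poles crosses $\Lambda$, say at $y$. Near $y$ in $P$, the zeros and poles of $G$ are hyperplanes through $y$. So $G=\epsilon\,\Gamma$ for a holomorphic unit $\epsilon$ and a function $\Gamma$ that is homogeneous around $y$. Its degree is that of the initial form of $G$, which is $-1$. As $\Gamma$ vanishes on $\Lambda$, the derivative of $G$ in direction $v'$ along $\Lambda$ is $\epsilon$ times a homogeneous function of degree $-2$. Such a function is zero or unbounded near $y$. This is a contradiction.

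*Step 4: There is no extra pole.* Suppose that $P$ is one. If $P$ is not special, then, as in Step 3, nothing cancels in $F|_P-\tau$. So this function has two non-parallel poles. By (1), $P$ meets $Y$, contrary to Step 3. Hence $P$ is special, and $F$ is constant on $P$ by Steps 2 and 3.

Let $y$ be a point where a pole of $F$ crosses $P$. The restriction of $F^y$ to $P$ is homogeneous of degree $-1$ and bounded near $y$, so it is zero. Now $g^y$ is the product of $F^y$ and the initial form of $U$, which has at most a simple pole along $P$. So $g^y$ has no pole along $P$, a contradiction.

*Step 5: Conclusion.* The function $U$ is entire. On every pole of $F$, it equals the constant ratio of the residues of $g$ and $F$. Non-parallel poles intersect, so this ratio is the same real number $\kappa$ for all poles. Then $g-\kappa(F-\tau)$ has no poles. By Lemma 1, it is constant, and it vanishes on $Y$. ∎

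*Proof of Theorem 3.* We identify $V$ with the separated closed family of its strengths on $\mathbb R^d$. Let $f$ be the score of $o$, and write $\tau=\operatorname{logit}t$. Note that $d\ge2$, since otherwise $V$ would be a bottleneck.

By Lemma 6, $B_f$ is fed by a linear form, so it is empty. Therefore $L_f$ is spanned by $1$ and $f$. Choose an adapted frame $(\xi,\eta)$. We can assume that $\eta=\omega f$ for a possibly empty real vector $\omega$ with rationally independent entries. All vectors $m_s$ are non-zero. The rank condition implies that $m_{a_1},m_{a_2},m_{a_3}$ are linearly independent. Let
$$F_\tau(x,\xi)=\hat f(x,\xi,\omega\tau).$$

We exclude the following values of $\tau$.

(a) *$\tau$ is a critical value of $f$, or some $m\cdot\xi$ with an integer vector $m\neq0$ is constant on an open piece of the hypersurface $f=\tau$.* The critical set of $f$ is a countable union of connected manifolds, and $f$ is constant on each. For each $m$, the set where $d(m\cdot\xi)\wedge df=0$ is a countable union of connected manifolds of dimension below $d$. If it contains a piece of the level $\tau$, then this piece meets one of these manifolds in a set of positive $(d-1)$-dimensional measure, and $f=\tau$ on that manifold. So we exclude countably many values.

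(b) *Two of the forms $m_s\cdot\xi+(n_s\cdot\omega)\tau+b_s$ agree up to sign.* Since $V$ has no twins, each pair and each sign excludes at most one value.

(c) *$\tau$ is algebraic over the field generated by the numbers $c_0,c_j,e^{b_j}$ of $F_\tau$.* Then $\tau$ and the numbers $e^{\omega_j\tau}$ satisfy a non-zero polynomial over a countable field that depends only on $Q$. As functions of $\tau$, they are algebraically independent. So each of the countably many polynomials excludes countably many values.

Fix any other $\tau$, and let $Q'$ be as in the theorem. Let $H$ be a connected piece of the hypersurface $f=\tau$ on which $Q'$ has topic score $\tau$. By (a) and (b), $V$ remains separated on $H$. Let $S\supseteq V$ be the family of the branches of $Q$ and $Q'$ on $H$. Let $S'\subseteq S$ be the set of representatives used by $Q'$.

By (a), we obtain a frame of $S$ on $H$ by extending $\xi$ to a basis and dividing by a positive integer. In this frame, $f$ is represented by a sigmoid sum $F$ that arises from $F_\tau$ by multiplying all vectors $m_j$ by this integer and padding them with zeros. By (b) and (c), Lemma 7 applies to $F$.

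The numerator of $F-\tau$ is irreducible and vanishes on $H$. By Lemma 3, it generates $\mathfrak p$. So if a linear combination $g$ of $1,x,S$ vanishes on $H$, then $\hat g$ is a multiple of $F-\tau$ by Lemma 7. By Lemma 1, the coefficients correspond. We have proved:

$(\ast)$ *Every linear relation among $1,x,S$ on $H$ is a multiple of $D$.*

Suppose that $1,x,S'$ were independent on $H$. Then Lemma 5 would give a merge of $Q'$ in which the topic has the constant score form $\tau$. By Proposition 1, $Q'$ would have constant topic strength, which is excluded. So there is a non-trivial relation among $1,x,S'$. By $(\ast)$, all inner parents of $o$ in $Q$ lie in $S'$.

Now let $a\in V\cap S'$. Its score on $H$ is given by $Z_a$, and also by a form in $x$ and $S'$ that comes from $Q'$. By $(\ast)$, these forms differ by a multiple of $D$, which involves only $x$ and $S'$. So all inner parents of $a$ in $Q$ lie in $S'$. Every element of $V$ has a path to $o$. Hence $V\subseteq S'$, which proves item 1.

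If $|V'|=|V|$, the representatives define a bijection from $V'$ to $V$. After the corresponding isomorphism, the forms $Z'_a-Z_a$ and $Z'_o-\tau$ vanish on $H$. By $(\ast)$, they are multiples of $D$. We have $\kappa\ne0$ because the topic strength of $Q'$ is not constant. For the converse in item 2, both boundaries consist of the inputs whose fixed point satisfies $D=0$, and the two frameworks have the same fixed points with $D=0$.

For item 3, the form $D$ involves exactly the arguments of the last hidden layer, and no inner score form of $Q$ involves them. Suppose that $\kappa_a\ne0$. Then all these arguments are parents of $a$ in $Q'$. In $Q$, there is a path from $a$ to one of them, possibly of length zero, and this path is still present in $Q'$. So $Q'$ has a cycle. ∎
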